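# Ranking Jobs for Average Flow-time under an Unknown Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

In flow-time scheduling under a knapsack constraint, one selects jobs of total profit at least $\Pi$ and minimizes their total flow-time. We ask for a single ranking of the $n$ jobs whose prefixes are good selections for all targets $\Pi$ at once. Schedules are preemptive and non-migratory, and may depend on $\Pi$. We show that the best possible ratio is $\Theta(\sqrt n)$. On machines of any fixed speed $\sigma\ge1$, compared with a unit-speed optimum, it is $\Theta(n^{1/(\lfloor\sigma\rfloor+1)})$. If all profit-to-size ratios are within a fixed factor $\Delta$ of each other, there is a sharp threshold: speed $1+\ln\Delta$ gives ratio $O(\log^3 n)$, and every smaller fixed speed forces ratio $n^{\Omega(1)}$. The upper bounds are polynomial time algorithms for unrelated machines. The lower bounds are unconditional and hold on one machine.

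**Keywords:** Incremental approximation, Average flow-time, Scheduling with outliers, Speed augmentation

## 1 Introduction

A scheduler that may turn jobs away trades profit against delay. In the *knapsack* model each job has a profit, and the scheduled jobs must earn at least a target $\Pi$. Gupta et al. [7] gave an $O(\log P)$-approximation for total flow-time with unit profits on identical machines, where $P$ is the ratio of the largest to the smallest job size. Bera, Das and Kumar [3] extended this to arbitrary profits and to restricted assignment, and called the problem `FlowKnap`.

Both algorithms need to know $\Pi$, and a job selected for one target may be rejected for a higher one. This is a difficulty if acceptance is a promise and the target can be raised later. We therefore ask whether the jobs can be ranked once, so that any target is met by accepting jobs from the top of the list.

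Formally, let $\mathrm{OPT}(\Pi)$ be the least total flow-time, at unit speed, of a set of jobs with profit at least $\Pi$. Let $\sigma,\gamma\ge1$. A ranking has *ratio $\alpha$ with speed $\sigma$ and loss $\gamma$* if, for every attainable $\Pi>0$, its shortest prefix of profit at least $\Pi/\gamma$ has a speed-$\sigma$ schedule of total flow-time at most $\alpha\cdot\mathrm{OPT}(\Pi)$. The basic case is $\sigma=\gamma=1$. Only the selected sets have to be nested. The schedule, including the choice of machines, may change with $\Pi$.

### 1.1 Our Results and Techniques

We determine the best ratio, up to a constant factor, for all fixed $\sigma$ and $\gamma$.

**Theorem 1.1.** *Let $s=\lfloor\sigma\gamma\rfloor$. On unrelated machines, a ranking of ratio $O(n^{1/(s+1)}+\log^3n)$, with schedules for its prefixes, can be found in polynomial time. For fixed $\sigma,\gamma$, there are single machine instances with at most $n$ jobs on which every ranking has ratio $\Omega(n^{1/(s+1)})$.*

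Thus speed $1.99$ is asymptotically no better than speed $1$, and no constant speed removes the polynomial factor. The obstacle is the variation in the *densities* $\pi_j/p_{ij}$, where $\pi_j$ is the profit of job $j$ and $p_{ij}<\infty$ is its size on machine $i$. Define
$$\mu_1(\Delta)=1,\qquad \mu_s(\Delta)=1+(s-1)\bigl(1-\Delta^{-1/(s-1)}\bigr)\quad(s\ge2).$$
This sequence is nondecreasing and tends to $1+\ln\Delta$.

**Theorem 1.2.** *Consider instances on unrelated machines whose densities are within a factor $\Delta$ of each other, and let $s\ge1$ be an integer.*

*(a) If $\sigma\gamma\ge1+\ln\Delta$, ratio $O(\log^3n)$ can be achieved in polynomial time.*

*(b) If $\sigma\gamma\ge\mu_s(\Delta)$, ratio $O(\Delta n^{1/(s+1)}+(P+\Delta)\log^3n)$ can be achieved in polynomial time.*

*(c) If $\sigma,\gamma,s,\Delta$ are fixed and $\sigma\gamma<\mu_{s+1}(\Delta)$, some single machine instances with at most $n$ jobs force ratio $\Omega(n^{1/(s+1)})$.*

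The instances in both lower bounds can have unit sizes, or alternatively unit profits. For fixed $P$ and $\Delta$, parts (b) and (c) match. For example, take $\gamma=1$, unit profits, and sizes in a range $[Q,2Q]$, as in the main subroutine of [3]. The best ratio is $\Theta(n^{1/2})$ for speeds in $[1,\frac32)$ and $\Theta(n^{1/3})$ for speeds in $[\frac32,3-\sqrt2)$. After infinitely many such steps it becomes $O(\log^3 n)$ at speed $1+\ln2$.

The usual way to get nested solutions is to take unions of solutions whose costs double. This needs a cost that is close to subadditive, and flow-time is not. Two streams of jobs that each keep a machine busy have linear cost separately and quadratic cost together. Applying doubling to total size instead gives only ratio $O(n)$. Our algorithm has three steps.

- We solve an LP relaxation for every flow-time budget $2^\ell$. From these solutions we keep only the machine time they use, classified by the stretch of the work done in it.
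- We refill this time with the most profitable jobs. An exchange lemma shows that the resulting fractional selections can be nested. For bounded densities we use a max-flow computation instead.
- We round all the selections together by iterative rounding, which preserves nesting and loses no profit.

### 1.2 Related Work

Charikar and Khuller [5] introduced scheduling with a hard profit target. To our knowledge, nested solutions for flow-time in this model have not been studied. Our guarantees concern all targets simultaneously, and do not improve the ratio of [3, 7] for one known target. When all jobs must be scheduled, speed $1+\varepsilon$ gives a constant ratio on unrelated machines, even online [4]. Theorem 1.1 shows that ranking behaves very differently.

Lin et al. [9] gave a general doubling framework for incremental minimization. Disser et al. [6] studied incremental maximization under a growing knapsack constraint, where the cost of a set is additive.

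We borrow several ideas. Rounding in phases while preserving the volumes of blocks of variables follows Bansal and Kulkarni [2]. Preserving profit and prefix volumes, and then accepting a few leftover jobs, is the approach of [3]. Lemma 4.1 is a generalized flow analogue of the Mendelsohn–Dulmage theorem [10], and is related to the submodularity of generalized flows studied by Fleischer [8]. The sum that defines $\mu_s$ appears in the analysis of online booking by Ball and Queyranne [1], and $1+\ln\Delta$ is the competitive ratio of online knapsack with small items [11]. Here the whole input is known, and these quantities arise as speed thresholds.

## 2 Preliminaries

We are given a set $J$ of $n\ge2$ jobs and $m$ machines. Job $j$ has an integer release date $r_j\ge0$, a profit $\pi_j>0$, and a size $p_{ij}\in\{1,2,\dots\}\cup\{\infty\}$ on machine $i$. We write $p_j=\min_ip_{ij}<\infty$. All data, including $\sigma$ and $\gamma$, are rational, and $\log$ has base 2. Preemption is allowed and migration is not. The flow-time of a job is its completion time minus its release date.

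We may assume $m\le n^2$. Indeed, a job that is not on one of its $n$ fastest machines can be moved to an empty one among them at no cost. We may also assume $s\le\lceil\log n\rceil$ in the upper bounds, since $n^{1/(s+1)}\le2$ from that value on. Let $L=\lceil\log(n\sum_jp_j)\rceil$, so that $1\le\mathrm{OPT}(\Pi)\le2^L$.

**Backlogs:** An *assignment* is a vector $x=(x_{ij})\ge0$, indexed by pairs with $p_{ij}<\infty$, such that $y_j(x):=\sum_ix_{ij}\le1$. Its profit is $\pi(x)=\sum_j\pi_jy_j(x)$ and its volume is $\mathrm{vol}(x)=\sum p_{ij}x_{ij}$. For an integer $k\ge0$ and an interval $I$, let $V_{ik}(x,I)$ be the sum of $p_{ij}x_{ij}$ over jobs with $p_{ij}\le2^k$ and $r_j\in I$. Put $V_{ik}(x)=V_{ik}(x,\mathbb R)$. For a speed $\sigma\ge1$, define
$$B_{ik}(x,t)=\max_{t'\le t}\bigl(V_{ik}(x,[t',t])-\sigma(t-t')\bigr),\qquad \Phi_\sigma(x)=\sum_{i,k}2^{-k}\int B_{ik}(x,t)\,dt .$$
The *backlog* $B_{ik}(x,t)$ is the amount of this work that is unfinished at time $t$ if machine $i$ processes it at speed $\sigma$ whenever possible. No other way of processing it leaves less. The function $\Phi_\sigma$ is convex in $x$ and nonincreasing in $\sigma$, and $\Phi_\sigma(x/\gamma)=\Phi_{\sigma\gamma}(x)/\gamma$.

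**Lemma 2.1.** *Let $x,x'$ be assignments and let $\ell\ge0$ be an integer.*

*(a) If $H\ge0$ and $V_{ik}(x',I)\le V_{ik}(x,I)+H$ for all $I$, then $\int B_{ik}(x',t)\,dt\le\int B_{ik}(x,t)\,dt+H\,V_{ik}(x')$.*

*(b) $\sum_{i,k}2^{-k}V_{ik}(x)\le2n$. Consequently $\Phi_\sigma(x)\le2n\,\mathrm{vol}(x)$.*

*(c) If $\mathrm{vol}(x)\le8\cdot2^\ell$, then $\sum_{i,k}2^{\min(k,\ell)-k}\,V_{ik}(x)=O(\log n)2^\ell$.*

*Proof.* For (a), the backlog of $x'$ exceeds that of $x$ by at most $H$, and it is positive for a total time of $V_{ik}(x')/\sigma$.

For (b), use $\sum_{k:2^k\ge p}p/2^k\le2$. The consequence follows by comparing $x$ with the zero assignment in (a), taking $H=\mathrm{vol}(x)$.

For (c), note that $\sum_iV_{ik}(x)\le\min(n2^k,\mathrm{vol}(x))$. The terms with $k\le\ell-\log n$ add up to at most $2^{\ell+1}$, and those with $k>\ell$ to at most $\mathrm{vol}(x)$. At most $\lceil\log n\rceil$ values of $k$ remain. □

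A size is of *class* $k$ if it lies in $(2^{k-1},2^k]$.

**Lemma 2.2.** *Let $x$ be an integral assignment that uses sizes at most $2^\ell$ and has volume at most $8\cdot2^\ell$. Its jobs can be scheduled at speed $\sigma$ with total flow-time at most $2\Phi_\sigma(x)+O(\log n)2^\ell$.*

*Proof.* Each machine prefers lower classes, and serves each class in order of release. At most one job of class $k$ on machine $i$ is then partly processed. So at most $\mathbf 1[B_{ik}(x,t)>0]+2^{1-k}B_{ik}(x,t)$ such jobs are alive at time $t$. Integrate, sum over $i$ and $k\le\ell$, and apply Lemma 2.1(c). □

**LP Relaxation:** The points $r_j$ and $r_j+2^hp_{ij}$, for $0\le h\le L$ and $p_{ij}<\infty$, cut the timeline of machine $i$ into polynomially many intervals. We call the bounded ones *slots*. For a slot $e$ of machine $i$, write $|e|$ for its length and $p_{je}=p_{ij}$. The *stretch* $c_{je}$ is the least $2^h$, with $0\le h\le L$, such that $e\subseteq[r_j,r_j+2^hp_{je}]$.

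Whenever $p_{je}$ is finite and $c_{je}$ exists, we have a variable $v_{je}\ge0$ for the work done on $j$ in $e$. The vector $v$ induces $x_{ij}=\sum_{e\text{ on }i}v_{je}/p_{ij}$, and we apply the notation for assignments to $v$ as well. Let $\mathrm{cost}(v)=\sum c_{je}v_{je}\ge\mathrm{vol}(v)$. For each *level* $\ell=0,\dots,L$ we solve
$$\max\ \pi(v)\tag{LP$_\ell$}$$
$$y_j(v)\le1\ \ \forall j,\qquad \sum_jv_{je}\le|e|\ \ \forall e,\tag{1}$$
$$\mathrm{cost}(v)\le2^{\ell+1},\qquad v_{je}=0\ \text{ if }p_{je}>2^\ell.\tag{2}$$
Let $v^\ell$ be an optimal solution and $\Pi_\ell$ its value. Clearly $\Pi_\ell$ is nondecreasing in $\ell$.

**Lemma 2.3.** *If $\mathrm{OPT}(\Pi)\le2^\ell$, then $\Pi_\ell\ge\Pi$. Moreover, if $v$ puts at most $\sigma|e|$ work in each slot $e$, then at speed $\sigma$,*
$$\sum_i\int B_{ik}(v,t)\,dt\le\sum_{j,e:\,p_{je}\le2^k}c_{je}\,p_{je}\,v_{je}\quad\text{for all }k,\tag{3}$$
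*and hence $\Phi_\sigma(v)\le2\,\mathrm{cost}(v)$.*

*Proof.* A job of size $p$ and flow-time $F\ge p$ runs only in slots of stretch at most $2F/p$. So a schedule of total flow-time at most $2^\ell$ satisfies (1) and (2). For (3), process the work at speed $\sigma$ in the slots given by $v$. The work $v_{je}$ is finished within time $c_{je}p_{je}$ of its release. Multiplying (3) by $2^{-k}$ and summing over $k$ gives the last claim. □

## 3 Rounding Nested Fractional Assignments

In this section we remove the need for integrality. A *ladder* is a finite sequence of assignments $x^0,x^1,\dots$ such that:

- $y(x^0)\le y(x^1)\le\cdots$ coordinatewise;
- $x^\ell$ uses only sizes at most $2^\ell$, and $\mathrm{vol}(x^\ell)\le8\cdot2^\ell$.

**Theorem 3.1.** *Given a ladder and a speed $\sigma\ge1$, one can find in polynomial time sets $S_0\subseteq S_1\subseteq\cdots$ with $\pi(S_\ell)\ge\pi(x^\ell)$, and a speed-$\sigma$ schedule for each $S_\ell$ of total flow-time at most $2\Phi_\sigma(x^\ell)+O(\log^3n)2^\ell$.*

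### 3.1 The Rounding Algorithm

**Plans:** At level $\ell$, job $j$ is *tiny* if $p_j\le2^\ell/n^2$, and *active* if $2^\ell/n^2<p_j\le2^\ell$. The assignment $x^\ell$ uses no other jobs. Each job is active in at most $\omega=\lceil2\log n\rceil$ consecutive levels.

For each level $\ell$ at which $j$ is active, lay half-open intervals of lengths $x^\ell_{1j},\dots,x^\ell_{mj}$ end to end, starting from 0. A point of $[0,1)$ determines a *plan* for $j$. At each active level, the plan accepts $j$ on machine $i$ if the point lies in the $i$th interval, and rejects $j$ if it lies in none. A job has at most $\omega m+1$ plans. Since $y_j(x^\ell)$ is nondecreasing, a plan that accepts at one level accepts at all later active levels.

Each plan $\tau$ has a variable $\xi_\tau$, initially the measure of the points that determine it. These values reproduce $x^\ell$ on the jobs active at level $\ell$.

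**Lists:** The *level list* $\Lambda_\ell$ consists of the plans that accept at level $\ell$. We split it into *class lists*, according to the machine used at level $\ell$ and the class of the job on that machine. Each class list is sorted by release date. The *profit* and the *volume* of a subset of $\Lambda_\ell$ are the sums of its variables, weighted by profit and by the size at level $\ell$ respectively.

> **RoundLadder:** Repeat the following phase.
>
> 1. *Close* each level list $\Lambda_\ell$ that is still open and has fewer than $12\omega$ fractional variables. Record the set $A_\ell$ of jobs having a plan of value 1 in it, and the set $E_\ell$ of jobs having a fractional plan in it.
> 2. If no variable is fractional, stop. Otherwise fix all integral variables permanently.
> 3. Cut the fractional variables of each class list into consecutive blocks of $12\omega$. The last block may be shorter.
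> 4. Move to a vertex of the polytope given by $0\le\xi\le1$ and by keeping the following unchanged: the sum of each job's variables, the profit and volume of each open level list, and the volume of each full block.
>
> Return $S_\ell=A_\ell\cup E_0\cup\dots\cup E_\ell\cup\{j: j\text{ is tiny at level }\ell\}$ for every $\ell$.

### 3.2 Analysis

**Lemma 3.2.** *The algorithm stops after $O(\log n)$ phases.*

*Proof.* Suppose that $N$ variables are fractional. A job with a fractional variable has at least two, so the jobs give at most $N/2$ nontrivial equations. Each variable lies in at most $\omega$ level lists and $\omega$ class lists. So the open level lists give at most $N/6$ equations, and the full blocks at most $N/12$. A vertex therefore has at most $3N/4$ fractional variables. Initially $N\le n(\omega m+1)$. □

**Lemma 3.3.** *The sets $S_\ell$ are nested, and $\pi(S_\ell)\ge\pi(x^\ell)$.*

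*Proof.* The profit of $\Lambda_\ell$ is unchanged until it closes. So $\pi(A_\ell\cup E_\ell)$ is at least the profit that $x^\ell$ gets from active jobs. All tiny jobs are in $S_\ell$ as well.

For nesting it is enough to consider $j\in A_\ell$. At level $\ell+1$ this job is tiny or active. If it is active, its plan of value 1 lies in $\Lambda_{\ell+1}$. That plan had positive value when $\Lambda_{\ell+1}$ closed, since zeros stay fixed. Hence $j\in A_{\ell+1}\cup E_{\ell+1}$. □

*Proof of Theorem 3.1.* Let $X^\ell$ assign the jobs of $A_\ell$ according to their plans of value 1. The volume of $\Lambda_\ell$ is unchanged until it closes, so $\mathrm{vol}(X^\ell)\le8\cdot2^\ell$.

In one phase, the volume of a prefix of a list of class $k$ changes only through one block, and so by at most $12\omega2^k$. The plans with release dates in an interval form a difference of two prefixes. Summing over phases and classes gives
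$$V_{ik}(X^\ell,I)\le V_{ik}(x^\ell,I)+O(\log^2n)\,2^{\min(k,\ell)}\quad\text{for all }i,k,I.$$
By Lemma 2.1(a,c) and Lemma 2.2, we can schedule $A_\ell$ with flow-time at most $2\Phi_\sigma(x^\ell)+O(\log^3n)2^\ell$.

We put each remaining job of $S_\ell$ on its fastest machine. A set $E_h$ has fewer than $12\omega$ jobs, each with $p_j\le2^h$. So the remaining jobs that are not tiny number at most $12\omega^2$, and have total size at most $24\omega2^\ell$. We run them in the idle time. Each has flow-time at most the total volume, which is $O(\omega)2^\ell$, so together they add $O(\omega^3)2^\ell$.

The tiny jobs have total size at most $2^\ell/n$. Whenever one is alive on a machine, we pause that machine's timetable and run it. This delays every other job by at most $2^\ell/n$, and gives each tiny job flow-time at most $2^\ell/n$. The total increase is at most $2^\ell$. □

**Corollary 3.4.** *Given a ladder with $\pi(x^\ell)\ge\Pi_\ell$ and $\Phi_{\sigma\gamma}(x^\ell)\le\beta2^\ell$ for $0\le\ell\le L$, one can find in polynomial time a ranking of ratio $O(\beta+\log^3n)$ with speed $\sigma$ and loss $\gamma$.*

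*Proof.* Round the ladder $(x^\ell/\gamma)$. Rank $S_0$ first, then $S_1\setminus S_0$, and so on, with unselected jobs last. Given $\Pi$, let $\ell=\lceil\log\mathrm{OPT}(\Pi)\rceil$. Lemma 2.3 gives $\pi(S_\ell)\ge\Pi/\gamma$. So the first set $S_h$ that contains the required prefix has $h\le\ell$, and we restrict its schedule to the prefix. □

## 4 Ranking with Arbitrary Profits

In this section we prove the upper bound of Theorem 1.1. We begin with the exchange lemma.

A *resource* $f$ has a capacity and is *open* to some of the jobs. Each such job has a size $p_{jf}>0$ on it. An *allocation* on a set $R$ of resources is a vector $z\ge0$ on the open pairs, such that $y_j(z):=\sum_fz_{jf}\le1$ and each load $\sum_jp_{jf}z_{jf}$ is at most the capacity. Its profit is $\sum_j\pi_jy_j(z)$.

**Lemma 4.1.** *Let $R\subseteq R'$, and let $z$ be an allocation of maximum profit on $R$. Then some allocation $z''$ of maximum profit on $R'$ has $y(z'')\ge y(z)$.*

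*Proof.* Extend $z$ by zeros, and let $z'$ be optimal on $R'$. Let $d^+$ and $d^-$ be the positive and negative parts of $z'-z$. Put $a_j=(y_j(z)-y_j(z'))^+$ and $b_j=(y_j(z')-y_j(z))^+$, and define
$$N_j=a_j+\sum_fd^+_{jf}=b_j+\sum_fd^-_{jf},\qquad N_f=\max\Bigl(\sum_jp_{jf}d^+_{jf},\ \sum_jp_{jf}d^-_{jf}\Bigr).$$
There is a vector $\theta\in[0,1]^{J\cup R'}$, equal to zero wherever $N$ is zero, such that
$$\theta_jN_j=a_j+\sum_f\theta_fd^+_{jf},\qquad\theta_fN_f=\sum_j\theta_jp_{jf}d^-_{jf}.$$
Indeed, the right sides divided by $N_j$ and $N_f$ (with $0/0=0$) define a continuous map of the cube to itself, which has a fixed point.

Let $g_{jf}=\theta_fd^+_{jf}-\theta_jd^-_{jf}$. Each coordinate of $g$ lies between 0 and the corresponding coordinate of $z'-z$. For $f\notin R$ we have $d^-_{jf}=0$ for all $j$, and so $\theta_f=0$. Thus $g$ is supported on $R$. The equations for $\theta$ give
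$$\sum_fg_{jf}=\theta_jb_j-a_j,\qquad\sum_jp_{jf}g_{jf}=-\theta_f\Bigl(\sum_jp_{jf}(z_{jf}-z'_{jf})\Bigr)^+.$$
Hence, in both $z+g$ and $z'':=z'-g$, every coordinate, job sum and load lies between its values in $z$ and $z'$. So $z+g$ is an allocation on $R$, and $z''$ is an allocation on $R'$.

Since $z$ is optimal, $g$ has profit at most 0, and so $z''$ is optimal. Finally, $y_j(z'')=y_j(z')+a_j-\theta_jb_j\ge y_j(z)$. □

The lemma lets us add resources, but not open an old resource to new jobs. This matters because larger jobs become usable as $\ell$ grows. We handle it by giving the larger jobs their own copies of the machine time.

**Building the resources:** Let $q=\lceil n^{1/(s+1)}\rceil\ge2$. A pair $(j,e)$ is in *band* $a\in\{1,\dots,s\}$ if $q^{a-1}\le c_{je}<q^a$. It is *slow* if $c_{je}\ge q^s$.

Fix a slot $e$ and a band $a$. Let $u^\ell_{ea}\le|e|$ be the work that $v^\ell$ does in $e$ on pairs of band $a$. The numbers $u^0_{ea},\dots,u^L_{ea}$ cut $[0,|e|]$ into *cells*. Level $\ell$ *uses* the cells inside $[0,u^\ell_{ea}]$. The following resources are *born* at level $\ell$.

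- There is one resource for each cell, of each $(e,a)$, that level $\ell$ uses. Its capacity is the length of the cell. It is open, with size $p_{je}$, to the jobs $j$ such that $(j,e)$ is in band $a$ and $2^{\ell'}<p_{je}\le2^\ell$. Here $\ell'$ is the previous level that used this cell, or $-\infty$ if there is none.
- There is one *overflow* resource, of capacity $2^{\ell+1}/q^s$. It is open, with size $p_j$, to all jobs with $p_j\le2^\ell$.

Let $R_\ell$ be the set of resources born at levels up to $\ell$.

**Lemma 4.2.** *One can find in polynomial time allocations $z^\ell$ on $R_\ell$, of profit at least $\Pi_\ell$, with $y(z^0)\le\dots\le y(z^L)$.*

*Proof.* Spread the band-$a$ work of $v^\ell$ in slot $e$ over the cells that level $\ell$ uses. For each such cell, the size ranges of its resources in $R_\ell$ partition $(0,2^\ell]$, so these resources can take all its work. By (2), the work on slow pairs is at most $2^{\ell+1}/q^s$. The corresponding job fractions fit in the overflow resource born at level $\ell$, because $p_j\le p_{je}$.

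So the optimum on $R_\ell$ is at least $\Pi_\ell$. Repeated use of Lemma 4.1 shows that the required sequence exists. All the conditions on it are linear, so one LP of polynomial size finds it. □

We turn $z^\ell$ into an assignment $x^\ell$. Work in a cell of slot $e$ goes to the machine of $e$. A job fraction in an overflow resource goes to that job's fastest machine.

**Lemma 4.3.** *The sequence $(x^\ell)$ is a ladder, and $\Phi_s(x^\ell)=O(q+\log n)2^\ell$.*

*Proof.* The cell resources born at level $h$ have total capacity at most $\mathrm{vol}(v^h)\le2^{h+1}$. The overflow resources in $R_\ell$ have total capacity at most $2^{\ell+2}/q^s$. So $\mathrm{vol}(x^\ell)\le8\cdot2^\ell$. All sizes used are at most $2^\ell$, and thus we have a ladder.

Let $\bar v$ be the part of $z^\ell$ on cell resources, written in the variables $v_{je}$. Stretches in one band are within a factor $q$, so
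$$\mathrm{cost}(\bar v)\le\sum_{h\le\ell}\sum_{e,a}q^au^h_{ea}\le q\sum_{h\le\ell}\mathrm{cost}(v^h)\le4q\,2^\ell.$$

The vector $\bar v$ may use many copies of one cell. Fix $k$, let $k'=\min(k,\ell)$, and consider only work on jobs of size at most $2^k$. The cell resources born before level $k'$ hold at most $2^{k'+1}$ work in total. Among the resources of one cell born at levels $k',\dots,\ell$, only the first can be open to such jobs.

So, after discarding the overflow work and at most $2^{k'+1}$ further work, each band puts at most $|e|$ of this work in slot $e$. Inequality (3) applies to what is left, at speed $s$. We restore the discarded work by Lemma 2.1(a), multiply by $2^{-k}$, and sum over $k$:
$$\Phi_s(x^\ell)\le2\,\mathrm{cost}(\bar v)+\sum_{i,k}2^{-k}\Bigl(2^{\min(k,\ell)+1}+\frac{2^{\ell+2}}{q^s}\Bigr)V_{ik}(x^\ell).$$
By Lemma 2.1(b,c), this is at most $(8q+O(\log n)+8n/q^s)2^\ell$. Finally, $n/q^s\le q$. □

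Since $s\le\sigma\gamma$, Lemmas 4.2 and 4.3 and Corollary 3.4 give the upper bound of Theorem 1.1.

## 5 Ranking with Bounded Densities

In this section we scale the profits so that all densities lie in $[1,\Delta]$. Then $\mathrm{vol}(x)\le\pi(x)\le\Delta\,\mathrm{vol}(x)$ for every assignment $x$. Both upper bounds of Theorem 1.2 come from the following way of merging LP solutions.

**Lemma 5.1.** *Let $v_1,\dots,v_h$ satisfy (1). One can find in polynomial time vectors $w_1,\dots,w_h$ such that $y(w_1)\le\dots\le y(w_h)\le1$ and, for all $a$ and $e$,*
$$\pi(w_a)\ge\pi(v_a),\qquad0\le w_a\le v_1+\dots+v_a,\qquad\sum_j(w_a)_{je}\le\mu_h(\Delta)|e|.$$

*Proof.* Lay out the work of each $v_a$ inside each slot, one job after another. Cut the slots into polynomially many pieces, so that throughout a piece each $v_a$ is idle or runs a single job.

Consider a piece of length $\lambda$. Let $\rho_1<\dots<\rho_g$, where $g\le h$, be the densities of the jobs run in it, and let $\rho_0=0$. We create $g$ nodes for this piece, and join node $t$ to a sink with capacity $(\rho_t-\rho_{t-1})\lambda$. We also join a source to each job $j$ with capacity $\pi_j$. The network $\mathcal N_a$ has, in addition, an uncapacitated arc from $j$ to node $t$ if one of $v_1,\dots,v_a$ runs $j$ in the piece and the density of $j$ there is at least $\rho_t$.

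The network $\mathcal N_a$ has a flow of value $\pi(v_a)$: in each piece, if $v_a$ runs a job of density $\rho_t$, that job saturates nodes $1,\dots,t$. Compute a maximum flow in $\mathcal N_1$, augment it along shortest paths to a maximum flow in $\mathcal N_2$, and so on. These augmentations never reduce the flow on an arc out of the source.

To obtain $w_a$, convert each unit of flow from $j$ into a piece to $1/\rho$ units of work in that slot, where $\rho$ is the density of $j$ there. Then $\pi_jy_j(w_a)$ equals the flow into $j$, which proves the claims about $y$ and $\pi$. A job sends at most $\rho\lambda$ flow into a piece, so it gets at most $\lambda$ work there. This gives $w_a\le v_1+\dots+v_a$. The total work in a piece with $g\ge1$ is at most
$$\lambda\sum_{t=1}^g\Bigl(1-\frac{\rho_{t-1}}{\rho_t}\Bigr)\le\lambda\mu_g(\Delta)\le\lambda\mu_h(\Delta).$$
The first inequality is the AM–GM inequality, since $\prod_{t=2}^g\rho_{t-1}/\rho_t\ge1/\Delta$. □

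*Proof of Theorem 1.2(a).* Apply Lemma 5.1 to $v^0,\dots,v^L$. The vector obtained for level $\ell$ uses sizes at most $2^\ell$, has cost at most $2^{\ell+2}$, and has profit at least $\Pi_\ell$. It puts at most $(1+\ln\Delta)|e|$ work in each slot $e$. These vectors form a ladder, and by Lemma 2.3 we may take $\beta=8$ in Corollary 3.4. □

*Proof of Theorem 1.2(b).* Now we merge only $s$ solutions and interpolate between them. Let $q=\lceil n^{1/(s+1)}\rceil$. For $a=1,\dots,s$, let $v_a=v^\ell$ for the largest $\ell\le L$ with $2^\ell\le q^a\Pi_\ell$, and let $v_a=0$ if there is none. Then $\mathrm{cost}(v_a)\le2q^a\pi(v_a)$. Since $q\ge2$, Lemma 5.1 gives $w_1,\dots,w_s$ with $\mathrm{cost}(w_a)\le4q^a\pi(w_a)$.

View these vectors as assignments. Let $w_0=0$, and let $w_{s+1}$ assign every job to its fastest machine. By Lemma 2.3, and by Lemma 2.1(b) for $a=s+1$,
$$\Phi_{\sigma\gamma}(w_a)\le8q^a\pi(w_a)\qquad(0\le a\le s+1).$$

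The vector $y$ is nondecreasing along the polygonal path $w_0,w_1,\dots,w_{s+1}$. Let $x^\ell$ be the first point of this path with profit $\Pi_\ell$. If $\Pi_\ell=0$, then $x^\ell=0$. Otherwise choose $a$ with $\pi(w_{a-1})<\Pi_\ell\le\pi(w_a)$. By convexity, $\Phi_{\sigma\gamma}(x^\ell)\le8q^a\Pi_\ell$.

If $a\ge2$, then $\Pi_\ell>\pi(v_{a-1})$, so the choice of $v_{a-1}$ forces $q^{a-1}\Pi_\ell<2^\ell$. In all cases, (2) gives $\Pi_\ell\le\Delta2^{\ell+1}$. Hence
$$\Phi_{\sigma\gamma}(x^\ell)\le16\Delta q\,2^\ell,\qquad\mathrm{vol}(x^\ell)\le\Delta2^{\ell+1}.$$
Also, $\Pi_\ell>0$ means that some size is at most $2^\ell$, so all finite sizes are at most $P2^\ell$.

The sequence $(x^\ell/\gamma)$ therefore becomes a ladder once we put $\lceil\log\max(P,\Delta)\rceil$ zero assignments in front of it. Theorem 3.1 gives nested sets of profit at least $\Pi_\ell/\gamma$ and flow-time $O(\Delta q+(P+\Delta)\log^3n)2^\ell$. We rank them as in Corollary 3.4. □

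## 6 Lower Bounds on a Single Machine

Our instances have several types of jobs, each of which fills the same time window by itself. Denser types arrive in larger batches, so they are too costly for small targets. A ranking must then take a share of every type, and these shares together overload the machine.

**Theorem 6.1.** *Let $K\ge2$ be an integer, let $D>1$ be rational, and suppose that $\sigma\gamma<\mu:=1+(K-1)(1-1/D)$. Let $b\ge4D^2$ be an integer such that $bD$ is an integer. There are two single machine instances with densities in $[1,D^{K-1}]$: one with unit sizes and $P=1$, and one with unit profits and $P=D^{K-1}$. Each has at most $KPb^K$ jobs, and on each every ranking has ratio*
$$\alpha\ge\frac{(\mu-\sigma\gamma)^2}{18\,\sigma\gamma^2K^2D^2P}\cdot b.$$

*Proof.* Let $T=b^K$ and $\rho_a=D^{a-1}$ for $a=1,\dots,K$. At each of the times $0,b^{a-1},2b^{a-1},\dots,T-b^{a-1}$ we release a batch of jobs of *type* $a$, of total size $b^{a-1}$. In the first instance these jobs have size 1 and profit $\rho_a$. In the second they have size $1/\rho_a$ and profit 1. (Rescaling time makes the sizes integral and changes no ratio.)

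Type $a$ alone has profit $\rho_aT$. It has at most $PT$ jobs, and each batch can finish by the time the next one arrives. So $\mathrm{OPT}(\rho_aT)\le PTb^{a-1}$.

Take a ranking of ratio $\alpha$, and let $S_1\subseteq\dots\subseteq S_K$ be its prefixes for the targets $\rho_aT$. With $\delta=\sqrt{2\sigma\alpha P/b}$, the flow-time of $S_a$ at speed $\sigma$ is at most
$$\alpha PTb^{a-1}=\frac{\delta^2Tb^a}{2\sigma}.\tag{4}$$
We use the following fact twice. If released jobs of size at most 1 have unfinished work $W$, then at least $W-\sigma t$ of them are alive $t$ time units later. Their total flow-time is therefore at least $W^2/(2\sigma)$.

First, let $W$ be the volume of type $c>a$ in $S_a$. It is spread over $T/b^{c-1}$ batches. Applying the fact to each batch and using Cauchy–Schwarz, these jobs have flow-time at least $W^2b^{c-1}/(2\sigma T)$. By (4), $W\le\delta Tb^{-(c-a-1)/2}$. Since $\sqrt b\ge2D$, the types above $a$ contribute profit at most $2D\delta\rho_aT$ to $S_a$. Let $G_a$ be the profit of the jobs of types $1,\dots,a$ in $S_K$. As $S_a\subseteq S_K$,
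$$G_a\ge(1/\gamma-2D\delta)\rho_aT.$$
Summing by parts, with $G_0=0$, the volume of $S_K$ is
$$\sum_{a=1}^K\frac{G_a-G_{a-1}}{\rho_a}=\frac{G_K}{\rho_K}+\sum_{a<K}\frac{G_a}{\rho_a}\Bigl(1-\frac1D\Bigr)\ge(1/\gamma-2D\delta)\mu T.$$

Second, all jobs are released before time $T$. The fact, together with (4) for $a=K$, shows that $S_K$ has at most $\delta T$ unfinished work at time $T$. So its volume is at most $(\sigma+\delta)T$.

The two bounds give $\delta(1+2D\mu)\ge(\mu-\sigma\gamma)/\gamma$. Since $1+2D\mu\le3DK$ and $\alpha=\delta^2b/(2\sigma P)$, the theorem follows. □

*Proof of the lower bounds in Theorems 1.1 and 1.2(c).* Take $K=s+1$, so that $\mu=1+s(1-1/D)$. In Theorem 1.1 we have $\sigma\gamma<s+1$, and a large constant $D$ gives $\mu>\sigma\gamma$. In Theorem 1.2(c), a rational $D\le\Delta^{1/s}$ close enough to $\Delta^{1/s}$ does so. For large $n$, take the largest admissible $b$ with $KPb^K\le n$. Then $b=\Omega(n^{1/(s+1)})$. □

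**Corollary 6.2.** *For arbitrary profits, the least value of $\sigma\gamma$ that guarantees a polylogarithmic ratio has order $\log n/\log\log n$.*

*Proof.* This order suffices by Theorem 1.1. If $\sigma\gamma=o(\log n/\log\log n)$, use the unit-size instance with $D=2$, $K=2\lceil\sigma\gamma\rceil+1$ and $b=\lfloor(n/K)^{1/K}\rfloor$. Then $\mu-\sigma\gamma\ge1$, and the ratio is $\Omega(b/K^4)$, which exceeds every fixed power of $\log n$. □
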